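# Learning Deep Stacks of Linear Dynamical Systems by Resonance

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear dynamical system (LDS) can be recovered from its inputs and outputs in polynomial time. We prove the same for deep, nonlinear stacks of LDS whose weights have been slightly perturbed. The learner chooses scalar inputs, observes scalar outputs, and recovers the depth, the widths, and all the weights. First, we show that tones which resonate with two consecutive LDS isolate the neurons between them. Next, for eigenvalues on the unit circle, we give an algorithm which tolerates output noise of constant variance. Its running time is polynomial in the size of the stack and the gain of its linearization, with no other dependence on depth. Finally, we allow arbitrary eigenvalues and skip connections. Polynomial time then suffices at every depth, with no assumption on the gain, if outputs are read to polynomially many bits.

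## 1 Introduction

Kaul [2020] gave two reasons to rebuild RNNs as stacks of LDS, with nonlinearities only between layers. The first is that a stack runs in parallel. Deep state-space models have since made this design common [Gu et al., 2022, Orvieto et al., 2023]. The second is that a stack should yield to linear systems theory. This is less evident, since a stack contains a deep feedforward network as a special case. Kaul left the study of learning algorithms open.

A basic achievement of linear systems theory is that the parameters of a system can be computed from its behavior [Ho and Kalman, 1966], even under noise [Oymak and Ozay, 2019]. This paper extends that guarantee to stacks. To our knowledge, it gives the first polynomial-time algorithms which provably learn deep state-space models properly. They use no search over the weights.

**Summary of Main Ideas**. We (1) isolate one layer, (2) isolate one neuron within it, and (3) solve linear equations for the weights. In step (1), a tone near an eigenvalue of layer $\ell$ is much stronger in that layer than in those beneath it. We listen at an eigenvalue of layer $\ell+1$, where the response is dominated by whatever drives that layer. If the tones' frequencies combine to that eigenvalue, we hear only their mixing between the two layers.

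Step (2) computes the linear transfer function from the input to each hidden neuron. On the unit circle, a conjugate pair of tones reweights the neurons without shifting any frequency. This yields a tensor decomposition, and nine tones always suffice. For general eigenvalues, we vary the multiplicities of two tones and obtain a sum of exponentials.

Steps (1) and (2) treat each layer separately. No estimated layer is ever subtracted from the data, so their errors do not compound along depth.

**Outline**. Section 2 defines the model and states the theorems. Sections 3 to 5 present the three steps. The proofs are in the appendix.

## 2 Stacks of Linear Dynamical Systems

### 2.1 Modal Form

A stack of depth $\Delta$ takes inputs $x_t\in\mathbb R$. Layer $\ell$ is a diagonalized LDS with $n_\ell$ states and $d_\ell$ outputs:

$$s^{(\ell)}_{t+1}=\Lambda_\ell s^{(\ell)}_t+B_\ell v^{(\ell)}_t,\qquad h^{(\ell)}_t=C_\ell s^{(\ell)}_t+D_\ell v^{(\ell)}_t,\qquad v^{(\ell)}=(x,u^{(1)},\dots,u^{(\ell-1)}).\tag{1}$$

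The output is the scalar $y=h^{(\Delta)}$, and the size is $N=\sum_\ell n_\ell$. The state coordinates $a,b,e$ are *modes*, with eigenvalues $\lambda_a,\lambda_b,\lambda_e$. Complex modes come in pairs $a,\bar a$ with conjugate eigenvalues and weights, so $h$ is real. The hidden output coordinates $j$ are *neurons*. We write $\ell(a)$ and $\ell(j)$ for their layers. Neuron $j$ has bias $\theta_j$ and emits

$$u_j=\rho_j(h_j),\qquad \rho_j(h)=\tanh(h+\theta_j)-\tanh\theta_j-\iota h .$$

The subtracted constant places the resting state at zero. The known value $\iota\in\{0,1\}$ selects either $\tanh$ or its deviation from linearity, which Kaul's LDStack uses. We write $\rho_j^{(k)}$ for the $k$th derivative at zero.

Equation (1) allows all skip connections, including residual streams. A stack is *chained* if layer $\ell$ receives only $x$ and $u^{(\ell-1)}$, as in LDStack.

The *parameters* are the real and imaginary parts of the eigenvalues and weights, and the biases. In the *unit parameterization*, the eigenvalues are pairs $\exp(\pm\mathrm i\vartheta)$, and their parameters are the angles. We assume all parameters begin in $[-4,4]$; any constant would do. To *$\sigma$-perturb* a parameter is to add independent uniform noise from $[-\sigma,\sigma]$, where $0<\sigma\le1$.

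### 2.2 Linearization

Replace each $\rho_j(h)$ by $\rho_j'h$. In this linear system, let $g_j(z)$ be the transfer function from $x$ to $h_j$. Let $E_{jj'}(z)$ be the transfer function to $h_j$ from a signal added to $u_{j'}$. We also allow $j=y$. Then

$$g_j=\sum_{a:\,\ell(a)=\ell(j)}\frac{C_{ja}\,\phi_a}{z-\lambda_a}+D_{jx}+\sum_{j'}D_{jj'}\rho'_{j'}g_{j'},\qquad \phi_a=B_{ax}+\sum_{j'}B_{aj'}\rho'_{j'}g_{j'}.\tag{2}$$

When the eigenvalues are distinct, all poles are simple. Those of $g_j$ belong to layers $1,\dots,\ell(j)$. Those of $E_{jj'}$ belong to layers $\ell(j')+1,\dots,\ell(j)$, and $E_{jj'}=0$ unless $\ell(j')<\ell(j)$.

Let $\beta_a=\phi_a(\lambda_a)$. Let $o_a$ be the value at $\lambda_a$ of the transfer function from $s_a$ to $y$. These measure the reachability and observability of mode $a$. The residue of $g_y$ at $\lambda_a$ is $o_a\beta_a$. We also use the residues

$$c_{ja}=\operatorname{Res}_{\lambda_a}g_j,\qquad \tilde B_{bj}=\operatorname{Res}_{\lambda_b}E_{yj}=o_b\Big(B_{bj}+\sum_{j'}B_{bj'}\rho'_{j'}E_{j'j}(\lambda_b)\Big).\tag{3}$$

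If $\ell(a)=\ell(j)$, then $c_{ja}=C_{ja}\beta_a$. If $\ell(b)=\ell(j)+1$, then $\tilde B_{bj}=o_bB_{bj}$.

**Definition 1** (Gain). *The gain of a stack is the largest modulus among the residues and constant terms of all $g_j$ and $E_{jj'}$, and the numbers $o_a$ and $1/o_a$.*

Informally, the gain is moderate when gradients at the resting state neither explode nor vanish.

### 2.3 Proper Learning

An *experiment* starts the stack at rest, supplies a chosen finite input sequence, and returns the last output. Its length counts toward the running time. An algorithm *$\epsilon$-recovers* the stack if it returns $\Delta$, every $n_\ell$ and $d_\ell$, and every parameter to within $\epsilon$. This is up to the unavoidable symmetries: reordering within layers, rescaling modes, and flipping the signs of neurons. Let $\epsilon,\delta\in(0,1/2)$.

**Theorem 1** (Noisy outputs). *Take any chained stack in the unit parameterization, with $n_\ell\ge2\max(2,d_\ell)$ for $\ell<\Delta$, and $\sigma$-perturb all its parameters. Suppose each experiment is corrupted by independent standard normal noise. There is an algorithm which, given $N,\Gamma,\sigma,\delta,\epsilon$, runs in time*

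$$\mathrm{poly}(N,\Gamma,1/\sigma,1/\delta,1/\epsilon).$$

*The polynomial does not depend on $\Delta$. With probability at least $1-\delta$, either the algorithm $\epsilon$-recovers the perturbed stack, or that stack's gain exceeds $\Gamma$. Moreover, the gain is at most $(N/\sigma\delta)^{O(\Delta)}$ with probability at least $1-\delta$.*

At every fixed depth, the running time is therefore polynomial with no assumption on the gain. The gain can also be polynomial at unbounded depth. For example, take equal widths, feedthrough maps $D_\ell\operatorname{diag}(\rho')$ between layers with orthonormal rows, eigenvalues spaced $\Omega(1/N)$ apart, and $\sigma,|C_{ja}|\le N^{-5}$. At the other layers' eigenvalues, each hidden layer then acts within $O(1/\Delta)$ of an isometry.

**Theorem 2** (Arbitrary eigenvalues and wiring). *Take any stack with $n_\ell\ge\max(2,d_\ell)$ for $\ell<\Delta$. Suppose the parameters of $B$ and $D$ are multiples of $2^{-L}$, that $B_{bx}\ne0$ when $\ell(b)=1$, and that $B_{bj}\neq0$ when $\ell(b)=\ell(j)+1$. Now $\sigma$-perturb the eigenvalues, the biases, and $C$. Given $N,L,\sigma,\delta,\epsilon$, a deterministic algorithm $\epsilon$-recovers the perturbed stack with probability at least $1-\delta$. Its experiments are nonadaptive. Its running time, and the number of output bits it reads, are $\mathrm{poly}(N,L,\log(1/\sigma\delta\epsilon))$.*

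Here, growing precision is necessary. Consider a stack with $\iota=0$, no skip connections, $D=0$, and $\|\Lambda_\ell\|,\|B_\ell\|,\|C_\ell\|\le1/2$. Every layer after the first at least halves the largest signal norm. So $|y_t|=O(\sqrt N2^{-\Delta})$ for all inputs, and any learner needs $\Omega(\Delta)$ bits of absolute precision at bounded layer size.

**Conventions**. We prove the theorems together. The symbol $\kappa$, which may grow from line to line, denotes $(N\Gamma/\sigma\delta)^{O(1)}$ for Theorem 1 and $2^{\mathrm{poly}(N,L,\log(1/\sigma\delta))}$ for Theorem 2.

- A number is *tame* if its modulus is in $[1/\kappa,\kappa]$.
- A matrix is *tame* if it has full column rank and tame singular values.
- A computation is *stable* if input errors $\eta\le1/\kappa$ cause output errors at most $\kappa\eta$.

The propositions below assume the nondegeneracy event of Lemma 3, in the appendix.

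**Related Work**. Our perturbations follow smoothed analysis [Spielman and Teng, 2004]; Kaul [2020] similarly perturbs an LDS to equalize its controllability indices. Generic deep $\tanh$ networks are determined by their functions [Fefferman, 1994], but that proof gives no efficient algorithm. Daniely and Granot [2023] recover perturbed three-layer ReLU networks from exact queries. Attacks on deeper ReLU networks [Carlini et al., 2020, Canales-Martínez et al., 2024] use precise outputs and heuristic steps. For deep smooth networks, Fiedler et al. [2021] stably recover certain products of the weights. Galanti et al. [2026] learn nonlinear dynamics improperly, using linear state-space models.

## 3 Isolating One Layer by Resonance

Supply the tones $x_t=\sum_{i\le k}\alpha_iz_i^t$ for $t\le0$. For $S\subseteq[k]$, let $z^S=\prod_{i\in S}z_i$. Let $h_{j,S}$ be the mixed derivative of $h_j$ at time zero in the amplitudes $(\alpha_i)_{i\in S}$, at $\alpha=0$. Then $h_{j,\{i\}}=g_j(z_i)$. For $|S|\ge2$, the chain rule gives

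$$h_{j,S}=\sum_{j'}E_{jj'}(z^S)\sum_{\pi}\rho_{j'}^{(|\pi|)}\prod_{P\in\pi}h_{j',P},\tag{4}$$

where $\pi$ ranges over partitions of $S$ into at least two blocks. These are rational functions of $z$. Experiments reveal the Volterra transfer function $H_k=h_{y,[k]}$.

**Definition 2** (Probe). *A probe has a target mode $b$, resonant modes $a_1,\dots,a_r$ from a single layer $\ell$, and free tones $\omega_1,\dots,\omega_m$. Here $r,m\ge1$ and repetition is allowed. The $k=r+m$ entries of $z_*=(\lambda_{a_1},\dots,\lambda_{a_r},\omega_1,\dots,\omega_m)$ must have product $\lambda_b$. The probe is separated if, for every nonempty $S$ and mode $e$, the difference $z_*^S-\lambda_e$ is either tame or is a zero of one of two types:*

1. *$S$ contains only resonant tones, and $\ell(e)=\ell$;*
2. *$S$ contains all the free tones, and $e=b$.*

*The value of the probe is the limit, as $\zeta\downarrow0$, of*

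$$(z^{[k]}-\lambda_b)\prod_{i\le r}(z_i-\lambda_{a_i})\;H_k(z),\qquad z_i=z_{*,i}\exp(\zeta^2+\mathrm i\,t_i\zeta),\tag{5}$$

*where $t_i=1$ for $i\le r$, $t_k=-r$, and the other $t_i$ are zero.*

The two scales $\zeta$ and $\zeta^2$ suppress unwanted resonances among conjugate pairs.

**Proposition 1.** *Suppose a probe is separated, and either $\ell(b)=\ell+1$ or $k=2$. Its value is*

$$\sum_{j:\ \ell\le\ell(j)<\ell(b)}\tilde B_{bj}\,c_{ja_1}\cdots c_{ja_r}\sum_{\pi}\rho_j^{(r+|\pi|)}\prod_{P\in\pi}h_{j,P},\tag{6}$$

*where $\pi$ ranges over all partitions of the free tones. In the setting of Theorem 1, if $k\le9$ and $\zeta\le1/\kappa$, then (5) is within $\kappa\zeta$ of (6).*

When $\ell(b)=\ell+1$, the sum is over a single layer. With one free tone $\omega$, the inner sum is just $\rho_j^{(r+1)}g_j(\omega)$.

**Proposition 2.** *The linearized impulse response, up to polynomial length, and the values of all probes used below can be measured to accuracy $\eta$. For Theorem 1, this takes time $\mathrm{poly}(\kappa,1/\eta)$ and fails with probability at most $\delta/2$. For Theorem 2, it takes time $\mathrm{poly}(\log\kappa,\log(1/\eta))$ and is nonadaptive.*

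**Related Work**. Probing with exponentials is classical [Rugh, 1981]. The closest precedent we know is the structure theory of scalar cascades with power nonlinearities, which factors Volterra transfer functions [Smith and Rugh, 1974]. Boyd and Chua [1983] prove uniqueness for systems with one nonlinearity. Bonassi et al. [2023] describe stacks as deep Wiener models, and note that earlier Wiener models were single-layer or parallel; see also Schoukens and Tiels [2017].

## 4 Isolating One Neuron

Fix a layer $\ell<\Delta$, two of its modes $a\ne a'$, and a target $b$ in layer $\ell+1$.

**Proposition 3.** *From the eigenvalues and polynomially many probe values, one can stably compute $d_\ell$ and the functions $\hat g_j=g_j/c_{ja'}$ for the neurons of layer $\ell$. Each function is represented by its residues and constant term.*

### 4.1 Unit Eigenvalues: Conjugate Pairs

Since $\lambda_e\lambda_{\bar e}=1$, adding the resonant pair $e,\bar e$ to a probe leaves its free tones unchanged. It raises the derivatives in (6) by two orders and multiplies the $j$th term by $|c_{je}|^2$. Varying $e$ separates the terms. A $3\times3$ determinant then extracts

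$$g_j(\omega_1)\,g_j(\omega_2)\,g_j(\omega_3),\qquad \omega_1\omega_2\omega_3=\lambda_b,$$

up to a constant. These products determine $g_j$ up to scale and delay. The delay is fixed because $g_j$ has neither a pole nor a zero at the origin.

### 4.2 Arbitrary Eigenvalues: Sums of Exponentials

Use $p$ copies of $a$ and $K-p$ copies of $a'$. The free tone now moves along a geometric progression in $p$. After clearing the known denominator of $g_j$, the probe values become a sum of exponentials in $p$. In other words, they are the impulse response of another LDS, whose residues contain the numerators of the $g_j$.

**Related Work**. Both methods use matrix pencils, as in Prony's method [Hua and Sarkar, 1990, Moitra, 2015] and Jennrich's tensor decomposition [Harshman, 1970]. Recursive inversion of triple products comes from the bispectrum literature [Lii and Rosenblatt, 1982].

## 5 Recovering the Stack

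Both theorems use the following algorithm.

1. Compute the eigenvalues from the linearized impulse response.
2. Sort the modes into layers, using two-tone probes.
3. For each layer, compute the functions $\hat g_j$ by Proposition 3.
4. Compute each neuron's bias and scale, using probes with at most five tones.
5. Solve the linear equations (2), (3) and (6) for $B$, $C$ and $D$.

**Proposition 4.** *This algorithm stably recovers the stack from the measurements of Proposition 2.*

Theorems 1 and 2 follow by taking $\eta=\epsilon/\kappa$ in Proposition 2 and applying Lemma 3.

## 6 Conclusion and Future Work

The eigenvalues of a stack let an outside observer address its layers individually. This reduces its identification to that of linear systems. Several limitations remain. The inputs are chosen and have small amplitude; learning from passive data is open. The polynomials have large degrees, and we report no experiments. The layers need distinct eigenvalues, so the weight-tied form of LDStack is not covered. Neither are input-dependent transitions.

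## 7 Broader Impact

Recovering weights from behavior can help audit a model, and can also help steal one. Our algorithms are too expensive for either use at present. They do show that depth and output noise need not hide a stack's weights.

## 8 Appendix

We call the hypotheses of Theorem 1 the *unit setting*, and those of Theorem 2 the *general setting*. Arithmetic on quantities bounded by $\kappa$, division by tame numbers, and least squares with tame matrices are stable. A threshold distinguishes zero from a tame number. In the unit setting we compose only $O(1)$ such stages, apart from one long product which is analyzed separately. In the general setting we may compose polynomially many.

### 8.1 Two Standard Lemmas

**Lemma 1.** *Let $U$ be a tame matrix, let the $\gamma_i$ be tame, and let the $\nu_i$ be bounded by $\kappa$ with tame differences. From $P_0=U\operatorname{diag}(\gamma_i)U^T$ and $P_1=U\operatorname{diag}(\gamma_i\nu_i)U^T$, one can stably compute the number of columns of $U$, those columns up to scale, and the $\nu_i$. In particular, the first $2T$ values of $\sum_i\gamma_i\nu_i^t$ stably determine its terms, if $[\nu_i^t]_{0\le t<T}$ is tame.*

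*Proof.* The nonzero singular values of $P_0$ are tame. So thresholding stably finds its rank, range and pseudoinverse. On this range, $P_1P_0^+=U\operatorname{diag}(\nu_i)U^+$ has tame eigenvalue gaps and a tame eigenbasis. Hence its eigendecomposition is stable. For the last claim, let $P_0,P_1$ be the Hankel matrix and its shift, then solve for $\gamma$. $\square$

**Lemma 2.** *Let $p$ be a complex polynomial of degree at most $d$ in independent real variables with densities at most $\Phi$. Let $\gamma$ be its leading coefficient in some lexicographic order. For $0<t\le1$, we have $\Pr(|p|<|\gamma|t^d)\le2\Phi dt$.*

*Proof.* Write $p=p_1x_1^{d_1}+\cdots$ and condition on the other variables. Then $|p|\ge|p_1|t^{d_1}$ unless $x_1$ is within $t$ of one of $d_1$ roots. That has probability at most $2\Phi d_1t$. Apply induction to $p_1$. $\square$

### 8.2 Nondegeneracy

Let $K=8$ in the unit setting and $K=2N(N+1)$ in the general setting. Let $\chi(z)=\prod_e(z-\lambda_e)$. For a layer $\ell<\Delta$, define matrices whose rows are its modes $e$ and whose columns are its neurons $j$:

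$$U_\ell=[c_{je}],\qquad M_\ell(\omega)=[c_{je}\,g_j(\omega/\lambda_e)],\qquad Q_\ell=[\,|c_{je}|^2\,].$$

In $Q_\ell$ we keep one row from each conjugate pair.

**Lemma 3.** *With probability at least $1-\delta/2$, the following hold. In the unit setting, they are asserted only when the gain is at most $\Gamma$.*

- (a) *The eigenvalues and their differences are tame, the gain is at most $\kappa$, and all probes used are separated.*
- (b) *The numbers $\beta_a$, $o_a$, $g_j(0)$ and $\rho_j^{(k)}$ for $1\le k\le K+1$ are tame. So are $C_{ja}$ within a layer and $B_{bj}$ between consecutive layers.*
- (c) *The matrices $U_\ell$ and $M_\ell(\lambda_b\lambda_{a'}^{-i})$ are tame, for $\ell(b)>\ell=\ell(a')$ and $0\le i\le3$.*
- (d) *In the unit setting, $Q_\ell$ and $W_j=\det[\rho_j^{(2r+i)}]_{r,i=1}^3$ are tame, and so is $g_j$ at every free tone used. For $a,a'$ in different conjugate pairs of a layer, the ratios $|c_{ja}/c_{ja'}|^2$ of its neurons have tame differences.*
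- (e) *In the general setting, every coefficient of $\chi g_j$ is zero or tame. For $a\neq a'$ in a layer, let $\mu=\lambda_{a'}/\lambda_a$, and let $\nu_j=c_{ja}/c_{ja'}$ for its neurons. The numbers $\nu_j\mu^i$, indexed by $j$ and $0\le i\le2N$, have tame differences.*

*In the unit setting, the gain is also at most $(N/\sigma\delta)^{O(\Delta)}$ with probability at least $1-\delta$.*

*Proof.* There are polynomially many quantities, even over all choices of $a,a',b$. We bound each and take a union bound.

The variable $\tau_j=\tanh\theta_j$ has density $O(1/\sigma)$. Each $\rho_j^{(k)}$ is an integer polynomial in $\tau_j$ of degree $k+1$. The determinant $W_j$ is the Wronskian of the linearly independent analytic functions $\tanh^{(3)},\tanh^{(5)},\tanh^{(7)}$. It is therefore a nonzero integer polynomial in $\tau_j$. Lemma 2 applies to all of these.

**Unit setting.** The upper bounds follow from the gain and separation, so we prove the lower bounds. That for $o_a$ is part of the gain assumption.

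Consider a product of at most nine eigenvalues which does not split into conjugate pairs. It lies within $t$ of $1$ with probability $O(t/\sigma)$. This gives the eigenvalue gaps. It also separates our probes with one free tone, since their only exact coincidences are of types 1 and 2. In our probes with three free tones (Section 8.5), every nonempty proper subset of the free tones has a uniformly random product. So these are also separated.

The numbers $C_{ja}$ and $B_{bj}$ are perturbed directly. By (2), $\beta_a$ is $B_{ax}$ plus terms independent of it. Likewise, $g_j(z)$ is $D_{jx}$ plus terms independent of it, and the points $z$ in question do not depend on $D_{jx}$. A difference of ratios in (d) is quadratic in $\operatorname{Re}C_{ja}$, with tame leading coefficient. Lemma 2 handles each case.

For the matrices, condition on everything except row $j$ of $C_\ell$ and $D_\ell$. This fixes all columns but the $j$th. Choose a unit covector $w$ annihilating them, and a mode $e$ with $|w_e|\ge N^{-1/2}$. Apply $w$ to column $j$.

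- For $U_\ell$, we get $\sum_{e'} w_{e'}\beta_{e'}C_{je'}$. The coefficient of either $\operatorname{Re}C_{je}$ or $\operatorname{Im}C_{je}$ has modulus at least $|w_e\beta_e|$.
- For $M_\ell$, we get an affine function of $D_{jx}$, whose slope is a linear form of that same kind.
- For $Q_\ell$, we get a quadratic in $\operatorname{Re}C_{je}$ with leading coefficient $w_e|\beta_e|^2$.

By Lemma 2, each column is at distance at least $1/\kappa$ from the span of the others. So the least singular value is at least $1/(\kappa\sqrt N)$.

For the last claim, each residue, constant term, and $o_a$ is a sum over $N^{O(\Delta)}$ paths through the stack. Each path contributes $O(\Delta)$ bounded weights and inverse eigenvalue gaps. To bound $o_a$ from below, choose one neuron per layer, starting in layer $\ell(a)$ and ending at $y$. Then $o_a$ is multilinear in the first weight $\operatorname{Re}C_{ja}$ and the entries of $D$ along this path. Its top coefficient is a product of fewer than $\Delta$ numbers $\rho_j'$. Lemma 2 gives the bound.

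**General setting.** It suffices to bound one maximal minor of each matrix. Every quantity is then a rational function of the eigenvalues, $C$ and $\tau$. Its denominator is a product of polynomially many eigenvalues and differences of distinct monomials in them. Its numerator has polynomial degree, with coefficients in $2^{-\mathrm{poly}(N,L)}\mathbb Z[\mathrm i]$ of modulus at most $2^{\mathrm{poly}(N,L)}$. By Lemma 2, it is either identically zero or tame with the required probability.

It remains to rule out identical vanishing. For this purpose, a complex parameter and its conjugate are independent variables. Distinct monomials in the eigenvalues differ, which proves (a). In fact, type 1 zeros occur only for $|S|=1$, and type 2 zeros only for $S=[k]$.

For $\beta_a$, $o_a$ and $g_j(0)$, choose a path through one mode and one neuron in each intervening layer. No other path contains the same product of entries of $C$. The coefficient of that product is nonzero, by the hypothesis on $B$. This proves (b). Since $c_{ja}=C_{ja}\beta_a$, and $\beta_a$ does not involve $C_\ell$, it also proves (e).

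For (c), specialize $C_\ell=[I\ \ 0]$. The top square submatrices become diagonal, with entries $\beta_e$ and $\beta_eg_j(\lambda_b\lambda_{a'}^{-i}/\lambda_e)$, respectively. Here $g_j$ has a pole at $\lambda_e$, so it is a nonzero function, and it does not involve $\lambda_b$. Thus the entries are not identically zero. $\square$

### 8.3 Proof of Proposition 1

*Proof.* Unroll (4). This writes $H_k$ as a sum over rooted trees with leaves $1,\dots,k$. The inner nodes are neurons, whose layers strictly increase toward the output. An edge with leaf set $S$ beneath it carries a transfer function evaluated at $z^S$. Leaf edges carry some $g_j$, and the top edge carries some $E_{yj}$. Call an edge *singular* if $z_*^S=\lambda_e$ for a mode $e$ in a layer which that edge spans.

On any path from a leaf to the output, exactly one edge spans each layer. So the singular edges of type 1 have disjoint sets of resonant leaves. There are at most $r$ of them, and exactly $r$ only if they are the $r$ resonant leaf edges. The leaf sets of type 2 all intersect, so there is at most one singular edge of that type.

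Along the curve in (5), a singular edge has size $O(\zeta^{-1})$, because its detuning $\sum_{i\in S}t_i$ is a nonzero integer. The exception is the top edge, which has size $O(\zeta^{-2})$. The other edges are bounded, by separation. The prefactor in (5) has order $\zeta^{r+2}$. A tree therefore contributes $O(\zeta)$ unless its top edge and all its resonant leaf edges are singular.

In a surviving tree, the resonant leaves attach in layers at least $\ell$, and the top node $j$ has $\ell(j)<\ell(b)$. Under either hypothesis, all resonant leaves must attach to $j$ itself. The singular edges contribute the residues $\tilde B_{bj}$ and $c_{ja_i}$. The other children of $j$ partition the free tones, and summing their subtrees gives (6).

When $k\le9$, there are $N^{O(1)}$ trees with $O(1)$ factors each. So all implied constants are at most $\kappa$. $\square$

### 8.4 Proof of Proposition 2

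*Proof.* Let $f_j(h)=\rho_j(h)-\rho_j'h$. On the complex disc $|h|\le1$, it is holomorphic with $|f_j'(h)|=O(|h|)$. Including $y$ as a coordinate of $h$, the stack satisfies the convolution equation

$$h=g*x+E*f(h).\tag{7}$$

Fix $R>\max(1,\max_e|\lambda_e|)$. Give sequences on $t\le0$ the norm $\sup_tR^{-t}|v_t|_\infty$. Both convolutions have norm at most $G=\kappa\,(1+1/(R-\max_e|\lambda_e|))$.

For $\|x\|$ below a small constant times $G^{-2}$, the right side of (7) is a contraction on a ball of radius $\Theta(1/G)$. So $y_0$ is a holomorphic, $2G$-Lipschitz function of $x$ there, bounded by one. For finitely supported inputs, it is the response from rest. Differentiating (7) justifies (4) for $|z_i|>R$. Cauchy's estimates control its Taylor remainders. In particular, a small impulse measures the linearized impulse response.

**Unit setting.** All probes have $k\le9$. Take $\zeta=\eta/\kappa$ and $R=\exp(\zeta^2/2)$. By Proposition 1, it suffices to measure $H_k$ at the point in (5).

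The $k$th derivative of $y_0$ is multilinear. Split each tone into real and imaginary parts, giving $2^k$ derivatives along real inputs. A mixed finite difference of step $\eta'$ computes each with error $G^{O(1)}\eta'$, if the outputs have error $\eta'^{\,k+1}$. Discarding the input before time $-T$ changes it by at most $\exp(-\zeta^2T/2)$ in norm, so polynomial length suffices. Averaging polynomially many repetitions reduces the noise to the required level.

Finally, $H_k$ is $G^{O(1)}$-Lipschitz near this point. So the tones may be set using eigenvalues estimated beforehand, in step 1 of the algorithm, to inverse-polynomial accuracy.

**General setting.** Every probe has $p$ copies of one resonant mode, $q$ copies of a second (possibly the same), and one free tone, with $k\le K+1$. So regard $H_k$ as a function of three variables $z_1,z_2,z_3$.

Take $R=8$ and integer tones $z_i\ge16$. Then $H_k/(p!\,q!)$ is the coefficient of $\alpha_1^p\alpha_2^q\alpha_3$ in the response to $\sum_{i\le3}\alpha_iz_i^t$. Interpolating on the amplitude grid $\eta'\{0,\dots,k\}^3$ finds it with error $\kappa\eta'$, if the outputs have error $\eta'^{\,k+1}$. Truncation errors decay as $2^{-T}$.

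A tree has fewer than $2k$ edges. So $H_k$ has the known denominator

$$\prod\chi(z_1^{i_1}z_2^{i_2}z_3^{i_3})^{2k},$$

where the product is over nonzero $(i_1,i_2,i_3)\le(p,q,1)$. The numerator has no larger degree, since the transfer functions are proper. It can be stably interpolated from a fixed grid of polynomially many integer tones.

By the proof of Lemma 3, the only singular edges are resonant leaf edges and the top edge. Hence the rational function in (5) is regular at $z_*$, and we may take its limit along $z=(1+\zeta)z_*$. On this line, each factor $z^S-\lambda_e$ of the denominator is either tame at $\zeta=0$, or has a simple zero with tame derivative. We know which case holds. The limit is therefore a stable quotient of two coefficients in $\zeta$. $\square$

### 8.5 Proof of Proposition 3

*Proof in the unit setting.* Take $a,a'$ from different conjugate pairs.

**Separating the neurons.** Use the resonant modes $a,\bar a,e,\bar e,e',\bar e'$ and the free tone $\lambda_b$. As $e,e'$ vary, the values (6) form the matrix

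$$Q_\ell\operatorname{diag}\big(\tilde B_{bj}\,\rho_j^{(7)}g_j(\lambda_b)\,|c_{ja}|^2\big)Q_\ell^T .$$

Repeat with $a'$ in place of $a$. Lemmas 1 and 3 yield $d_\ell$ and the columns of $Q_\ell$, which we scale to equal one in row $a$.

Now take any probe containing the pair $a,\bar a$. Replace one such pair by $e,\bar e$, and vary $e$. The resulting vector is the scaled $Q_\ell$ times the vector of terms in (6). So each neuron's term can be computed separately.

**Extracting triple products.** Fix $j$ and define $v_i=(|c_{ja}|^{2r}\rho_j^{(2r+i)})_{r=1,2,3}$. Use $r=1,2,3$ copies of the pair $a,\bar a$, together with each of the following. The $j$th terms form a vector in $\mathbb C^3$.

- The free tone $\lambda_b$ gives $\tilde B_{bj}\,g_j(\lambda_b)\,v_1$.
- Another copy of $a$ and the free tone $\lambda_b/\lambda_a$ give $\tilde B_{bj}\,c_{ja}\,g_j(\lambda_b/\lambda_a)\,v_2$.
- Three free tones give $\tilde B_{bj}\,g_j(\omega_1)g_j(\omega_2)g_j(\omega_3)\,v_3$, plus a combination of $v_1$ and $v_2$.

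We have $\det[v_1\ v_2\ v_3]=|c_{ja}|^{12}W_j$. So the determinant of the three measured vectors is $g_j(\omega_1)g_j(\omega_2)g_j(\omega_3)$ times a tame constant, which does not depend on the $\omega_i$.

**Inverting them.** Choose $T=(N/\sigma\delta)^{O(1)}$ to be at least $4N$ divided by the least eigenvalue gap. The Gram matrix of $[\lambda_e^t]_{0\le t<T}$ has diagonal entries $T$ and off-diagonal entries at most $2/|\lambda_e-\lambda_{e'}|$. Its eigenvalues are at least $T/2$, so this Vandermonde matrix is tame.

Let $\xi=\exp(2\pi\mathrm i/3T)$, and draw $\varphi_1,\varphi_2$ independently and uniformly from the unit circle. Let $F(p,q)$ be the determinant for $\omega_1=\varphi_1\xi^p$, $\omega_2=\varphi_2\xi^q$ and $\omega_3=\lambda_b/(\omega_1\omega_2)$. Then

$$\frac{F(p+1,0)}{F(p,1)}=\gamma\,\frac{g_j(\varphi_1\xi^{p+1})}{g_j(\varphi_1\xi^p)},\qquad\gamma=\frac{g_j(\varphi_2)}{g_j(\varphi_2\xi)}.$$

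The product of these ratios over $0\le p<3T$ is $\gamma^{3T}$. Divide each ratio by a fixed $3T$th root of the product, and take partial products. We obtain

$$\xi^{mp}\,g_j(\varphi_1\xi^p)/g_j(\varphi_1),\qquad 0\le p<3T,\tag{8}$$

for an unknown integer $m$. The ratios and the results are tame, and relative errors grow by a factor $O(T)$. So this step is stable.

**Removing the delay.** Use the Vandermonde matrix to find the least-norm polynomial $A$ of degree at most $T$ with $A(0)=1$ and $A(\lambda_e)=0$ for all $e$. Then $Ag_j$ is a polynomial of degree at most $T$, with tame constant term $g_j(0)$.

Multiply (8) by $A(\varphi_1\xi^p)$ and take the discrete Fourier transform. The result is supported on positions $m,\dots,m+T$ modulo $3T$, and is tame at $m$. Thus $m$ is the only position above threshold whose $T$ predecessors are all below it.

We now know $g_j/g_j(\varphi_1)$ on the grid $z=\varphi_1\xi^p$. On this grid,

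$$\frac{1-(\lambda_e/\varphi_1)^{3T}}{z-\lambda_e}=\sum_{t=1}^{3T}\lambda_e^{t-1}z^{-t}.$$

So the Fourier coefficients for $1\le t\le T$ give the residues, by one more Vandermonde solve. Any grid value then gives the constant term. Dividing by the residue at $\lambda_{a'}$ yields $\hat g_j$. $\square$

*Proof in the general setting.* Use $p$ copies of $a$ and $K-p$ copies of $a'$. The free tone is $\omega_p=\omega_0\mu^p$, where $\omega_0=\lambda_b\lambda_{a'}^{-K}$. Write $\chi g_j=\sum_{i=0}^Ng_{ji}z^i$. By (6), the probe value times $\chi(\omega_p)$ is

$$\sum_j\sum_{i=0}^N\Big(\tilde B_{bj}\,\rho_j^{(K+1)}c_{ja'}^K\,g_{ji}\,\omega_0^i\Big)(\nu_j\mu^i)^p,\qquad 0\le p\le K .$$

There are at most $K/2$ nonzero terms. By Lemma 3, their weights and the differences of their nodes are tame. The determinant formula shows their Vandermonde matrix is tame. Lemma 1 recovers the terms.

By Lemma 3(e), two nodes belong to the same neuron exactly when their ratio is $\mu^i$ for some $|i|\le N$, and this can be tested stably. Each group contains its $i=0$ node, since $g_j(0)\ne0$. So we know the index $i$ of every term. Dividing the weights by $\omega_0^i$ gives $\chi g_j$ up to a tame factor, and hence $\hat g_j$. $\square$

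### 8.6 Proof of Proposition 4

*Proof.* **Step 1.** For $t\ge1$, the linearized impulse response is $\sum_eo_e\beta_e\lambda_e^{t-1}$. Its value at $t=0$ is the constant term of $g_y$. The Vandermonde matrix is tame, by the Gram bound above or by its determinant. Lemma 1 recovers the eigenvalues and $g_y$. Rescale the modes so that every $o_e=1$; this changes the weights by tame factors. Now every $\beta_e$ is known.

**Step 2.** For $a\neq b$, the two-tone probe has value

$$V_{ba}=\sum_{j:\ \ell(a)\le\ell(j)<\ell(b)}\tilde B_{bj}\,\rho_j''\,c_{ja}\,g_j(\lambda_b/\lambda_a).\tag{9}$$

This is zero unless $\ell(a)<\ell(b)$. As $a$ ranges over layer $\ell=\ell(b)-1$, the values form the vector $M_\ell(\lambda_b)(B_{bj}\rho_j'')_j$, which has tame norm.

Draw an arc $a\to b$ whenever $|V_{ba}|$ exceeds the threshold. All arcs point to higher layers. Every mode above the first layer receives an arc from the layer just beneath it. Hence $\ell(b)$ is the number of vertices on the longest path ending at $b$.

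**Step 3** is Proposition 3.

**Step 4.** Fix $a'$ in layer $\ell$ and a target $b$ in layer $\ell+1$. For $2\le k\le5$, use one resonant mode $e$ and $k-2$ copies of $a'$. With $\omega=\lambda_b\lambda_{a'}^{2-k}$, the value is

$$\sum_j m_{jk}\,\big(\operatorname{Res}_{\lambda_e}\hat g_j\big)\,\hat g_j(\omega/\lambda_e),\qquad m_{jk}=B_{bj}\,\rho_j^{(k)}c_{ja'}^k .$$

As $e$ varies, this is a linear system for the $m_{jk}$. Its matrix is the known, tame matrix $M_\ell(\omega)\operatorname{diag}(c_{ja'}^{-2})$.

Fix $j$, and let $\tau=\tanh\theta_j$. After division by $1-\tau^2$, the derivatives of orders two through five are

$$-2\tau,\qquad 6\tau^2-2,\qquad 16\tau-24\tau^3,\qquad 16-120\tau^2+120\tau^4 .$$

Let $q_k=m_{jk}/m_{j2}$ and $\psi=1-3\tau^2$. Substitution gives

$$q_3=\frac{c_{ja'}\psi}{\tau},\qquad\frac{q_4}{q_3^2}=\frac43\big(1-\psi^{-2}\big),\qquad\frac{q_5}{q_3^3}=\frac19\big(20-36\psi^{-2}+16\psi^{-3}\big).$$

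The last two equations give $\psi^{-2}$ and $\psi^{-3}$, hence $\psi$ and $\tau^2$. By the sign symmetry, take $\tau>0$. The first equation gives $c_{ja'}$. This is stable because $\rho_j''$ and $\rho_j'''$ are tame. We now know every $\theta_j$ and every $g_j$.

**Step 5.** Within a layer, $C_{ja}=c_{ja}/\beta_a$.

Suppose the stack is chained. Restricting (9) to $a$ in layer $\ell(b)-1$ gives a tame system for the $B_{bj}$. The equation $\beta_b=\phi_b(\lambda_b)$ then gives $B_{bx}$. Only $D$ remains unknown in (2). Taking residues at the modes of layer $\ell(j)-1$ gives a tame system for the $D_{jj'}$, with matrix $U_{\ell(j)-1}\operatorname{diag}(\rho')$. The constant term gives $D_{jx}$. None of these computations uses the weights found for another layer in this step. So there are $O(1)$ stages in all.

With arbitrary skip connections, proceed upward through the layers. For fixed $b$, the system (9) for all the $\tilde B_{bj}$ is block triangular, with tame diagonal blocks $M_\ell(\lambda_b)\operatorname{diag}(\rho'')$. Equation (3) is a unitriangular system for the $B_{bj}$, whose coefficients depend only on lower layers. We get $B_{bx}$ as before. The residues of (2) form a block triangular system for the $D_{jj'}$, with diagonal blocks $U_\ell\operatorname{diag}(\rho')$, and the constant term gives $D_{jx}$. This takes polynomially many stable stages, as the general setting allows. $\square$
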